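# On the Optimal Rate of Pinpointing in the Singular Neumann Problem of Linear Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid motions are often removed from the pure traction problem by setting displacement components to zero at selected points. We ask whether such pins can be placed, in any number but independently of the load, so that the computed displacement converges to the solution orthogonal to the rigid motions. Consider a Lipschitz polyhedron in $\mathbb R^3$, Lagrange elements of fixed degree $k$, and compatible loads with solution in $H^m$, where $m\ge2$ is an integer. On quasi-uniform meshes the smallest attainable worst-case $H^1$ error has exact order $h^{m/(2m+3)}$, whatever the degree. For $m=2$ this is $h^{2/7}$. Pins in the interior of the body are necessary. Local refinement involving an asymptotically negligible number of cells restores the order $h^k$ for solutions in $H^{k+1}$. Our pins are mesh vertices if $m\le3$, respectively $k\le2$; otherwise a bounded number of them may lie elsewhere. Finally, nodal pins that are accurate for compatible loads must produce large errors for incompatible ones.

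## 1. Introduction

This paper concerns the simplest way of making the traction problem of linear elasticity uniquely solvable. Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron loaded by a volume force $f$ and a surface force $g$. Its displacement satisfies

$$
\begin{aligned}
-\nabla\cdot\sigma(u)&=f &&\text{in }\Omega,\\
\sigma(u)&=2\mu\epsilon(u)+\lambda(\nabla\cdot u)I &&\text{in }\Omega,\\
\sigma(u)n&=g &&\text{on }\partial\Omega,
\end{aligned}\tag{1.1}
$$

where $\mu>0$, $\lambda\ge0$ and $\epsilon(u)$ is the symmetric gradient. A solution exists when the load is *compatible*, that is, when its net force and torque vanish. It is unique if we require $L^2$ orthogonality to the six-dimensional space $Z$ of rigid motions.

Kuchta, Mardal and Mortensen [11] compare several finite element treatments of (1.1). They obtain convergence in $H^1$ by imposing the orthogonality through Lagrange multipliers, a pair of projectors, or a dense term of rank six. *Pinpointing*, in which the displacement is prescribed at a few points, fails in all their elasticity experiments. Bochev and Lehoucq [3] discuss its conditioning and variational shortcomings for the Poisson problem. In domain decomposition, fixing nodes are selected to obtain a stable generalized inverse [6], and the rigid motion is determined separately.

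Pinpointing remains attractive because it only deletes rows and columns of the stiffness matrix. We therefore ask how accurate it can be when the pins are chosen as well as possible. Six pins give the correct discrete stress but, in general, a wrong rigid motion. Further pins can improve the rigid motion, but they carry reaction forces that pollute the stress.

The collective effect of many small constraints is classical in homogenization. Rauch and Taylor [12] and Cioranescu and Murat [7] show that small Dirichlet holes act through their capacities, and Sigalotti [14] treats periodically placed pinning sites in lattices. These works identify limit problems for given arrangements. Here the total capacity tends to zero, the limit problem is singular, and the issue is which of its solutions is selected. Moreover, we optimize over all arrangements, on unstructured meshes whose nodal capacities vary irregularly.

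On quasi-uniform meshes we prove that the best worst-case $H^1$ error with at most $N$ pins, for compatible loads with solution in $H^m$, small $h$ and large $N$, has exact order

$$
N^{-m/3}+h^{m/(2m+3)}.
$$

The lower bound allows arbitrary positions and directions. The upper bound uses coordinate directions at mesh vertices, apart from a bounded number of other points when $m\ge4$. To our knowledge neither bound was known, nor was any load-independent placement of pins that converges to the orthogonal solution.

The paper is organized as follows. Notation and a motivating example are given in §2. In §3 we show that separated pins act as a weighted projector, and we construct pins for which it approximates the $L^2$ projector. The optimal rate is determined in §4. Locally refined meshes are treated in §5 and incompatible loads in §6. Conclusions follow in §7.

## 2. Preliminaries

We place the origin at the center of mass of $\Omega$ and let $V=[H^1(\Omega)]^3$. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and the $H^m$ norm is $\|\cdot\|_m$. A set in the subscript indicates a subdomain, and $\overline v_B$ is the mean of $v$ over $B$. We write $v=v_Z+Pv$ for the $L^2$ orthogonal decomposition along $Z$ and $Z^\perp$. With $a(u,v)=(\sigma(u),\epsilon(v))$, Korn's inequalities [4] read

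$$
\|Pv\|_1^2\lesssim a(v,v)\quad(v\in V),\qquad \|\nabla v\|^2\lesssim a(v,v)\quad(v\in [H^1_0(\Omega)]^3).\tag{2.1}
$$

Let $V_h\subset V$ be the Lagrange space of degree $k\ge1$ on a conforming, shape-regular tetrahedral mesh, with nodal interpolant $I_h$. A closed cell $T$ has diameter $h_T$, and $h=\max h_T$. The mesh is *quasi-uniform* if $h_T\ge\gamma h$ for a fixed $\gamma>0$.

Throughout, $m\ge2$ is an integer. Constants in $\lesssim$ and $\simeq$, and thresholds implied by "small", depend only on $\Omega,\mu,\lambda,k,m,\gamma$ and the shape regularity. We use the inverse estimate

$$
|v(x)|\lesssim h_T^{-1/2}\|v\|_{L^6(T)},\qquad v\in V_h,\ x\in T.\tag{2.2}
$$

We also use a consequence of the Remez inequality [5]. If a measurable set $U$ occupies at least a fixed fraction of a ball $B$, then polynomials $q$ of bounded degree satisfy

$$
\int_U|q|^2\gtrsim|B|\,\|q\|_{L^\infty(B)}^2.\tag{2.3}
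$$

For $l\in V'$, the multiplier formulation of [11] gives unique $u\in Z^\perp$ and $p\in Z$ with

$$
a(u,v)+(p,v)=\langle l,v\rangle\qquad\forall v\in V.
$$

The load is compatible exactly when $p=0$. The corresponding finite element solution $u_h\in V_h\cap Z^\perp$ satisfies $a(u-u_h,\cdot)=0$ on $V_h$, and

$$
\|u-u_h\|_1\lesssim h^j\|u\|_{j+1},\qquad1\le j\le k.\tag{2.4}
$$

A *pin* is a functional $\pi(v)=d\cdot v(x)$ with $x\in\overline\Omega$ and $|d|=1$. It is *nodal* if $x$ is a Lagrange node. A finite set $S$ of pins defines

$$
V_S=\{v\in V_h:\ \pi(v)=0\ \ \forall\pi\in S\},
$$

and is *admissible* if $V_S\cap Z=\{0\}$. The Galerkin solution in $V_S$ is then $\Pi_Su+\xi_p$, where $\Pi_Su,\xi_p\in V_S$ solve

$$
a(\Pi_Su,v)=a(u,v),\qquad a(\xi_p,v)=(p,v)\qquad\forall v\in V_S.
$$

By the Cauchy–Schwarz inequality,

$$
\|p\|\,\|\xi_p\|\ge a(\xi_p,\xi_p)\ge\frac{(p,v)^2}{a(v,v)}\qquad\forall v\in V_S\setminus\{0\}.\tag{2.5}
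$$

The accuracy of $S$ for compatible loads is measured by

$$
E_m(S)=\sup\big\{\|u-\Pi_Su\|_1:\ u\in Z^\perp,\ \|u\|_m\le1\big\}.
$$

To motivate what follows, we first account for the divergence observed in [11].

**Example 2.1.** Take quasi-uniform meshes, a fixed load with $u\in H^2$ and $p\ne0$, and a bounded number of pins at vertices in coordinate directions. As in [11, Example 2.2], prescribe the exact values of $u$ at the pins. The computed displacement is $I_hu+\Pi_S(u-I_hu)+\xi_p$. Constants here may also depend on the load and the number of pins.

Let $s^2$ be the minimum of $\sum_{\pi\in S}\pi(z)^2$ over $z\in Z$ with $\|z\|=1$. For $v\in V_S$ we have $\pi(v_Z)=-\pi(Pv)$, so (2.1) and (2.2) give $\|v\|_1^2\lesssim(hs^2)^{-1}a(v,v)$. Hence

$$
\|\Pi_S(u-I_hu)\|_1\lesssim h^{1/2}s^{-1},\qquad\|\xi_p\|_1\lesssim h^{-1}s^{-2}.
$$

Conversely, setting the pinned coefficients of $z\in Z$ to zero gives $v\in V_S$ with $a(v,v)\lesssim h\sum\pi(z)^2$ and $\|v-z\|\lesssim h^{3/2}\|z\|$. We insert this $v$ in (2.5).

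If $s\simeq1$, the choice $z=p$ shows that the error has exact order $h^{-1}$. If only the three vertices of one mesh triangle are fixed, then $s\simeq h$. Taking for $z$ a rotation about one of them gives the exact order $h^{-3}$, provided the net torque about that vertex stays away from zero. The rates reported in [11] for six corner constraints and for one triangle are $-1.01$ and $-3.01$.

The divergence in the example is caused by $p$. This leaves three questions:

1. How small can $E_m(S)$ be?
2. Can pins attain the accuracy (2.4)?
3. Can the same pins also handle $p\neq0$?

## 3. Capacity weighted projector

We begin with a single pin. Let $B=B_r(y)$ have closure in $\Omega$, let $V_h(B)$ consist of the functions in $V_h$ supported in $\overline B$, and fix a cell $T_y\ni y$. We assume that the mesh has size about $\tau$ at $y$ and grows slowly away from it:

$$
h_{T_y}\ge\gamma\tau,\qquad h_T\le\tau+\theta\operatorname{dist}(y,T)\quad\text{for all cells }T.\tag{3.1}
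$$

A quasi-uniform mesh satisfies (3.1) with $\tau=h$ and any $\theta>0$.

The first lemma is an interior estimate of the type introduced in [13]; see [9] for slowly graded meshes and [10] for Campanato's method in finite elements. We prove the version needed here.

**Lemma 3.1.** *There is $\theta\in(0,\frac18]$, depending only on $\mu,\lambda,k$ and the shape regularity, with the following property. Suppose (3.1) holds and $\tau\le\theta r$. If $v\in V_h$ and $F\in [L^2(B)]^3$ satisfy $a(v,\phi)=(F,\phi)$ for all $\phi\in V_h(B)$, then*

$$
|v(x)-\overline v_B|\lesssim r^{-1/2}\|\nabla v\|_B+r^{1/2}\|F\|_B\qquad\forall x\in T_y.
$$

*Proof.* Let $\tau/\theta\le s\le r$ and rescale $B_s(y)$ to the unit ball $B_1$. The cells meeting it then have diameter at most $2\theta$. Subtract from $v$ its mean over $B_1$ and put $M=\|\nabla v\|_{B_1}+\|F\|_{B_1}$.

Fix $\chi\in C_c^\infty(B_{3/4})$ equal to one on $B_{1/2}$. After one integration by parts, the functional

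$$
\phi\mapsto(F,\chi\phi)+a(\chi v,\phi)-a(v,\chi\phi)
$$

is represented by an $L^2$ function of norm $\lesssim M$. Let $w\in [H^1_0(B_1)]^3$ solve the Lamé system with this right hand side. Elliptic regularity gives $\|w\|_{2,B_1}\lesssim M$.

The difference $e=\chi v-w$ satisfies $a(e,e)=a(v,\chi e)-(F,\chi e)$. Since $I_h(\chi e)$ is an allowed test function,

$$
a(e,e)\lesssim M\,\|(1-I_h)(\chi^2v-\chi w)\|_{1,B_1}\lesssim\theta M^2.
$$

For the term $\chi^2v$ we used, on each cell,

$$
\|(1-I_h)(\chi^2v)\|_{1,T}\lesssim h_T^k|\chi^2v|_{k+1,T}\lesssim h_T^k\|v\|_{k,T}\lesssim h_T\|v\|_{1,T}.
$$

For $\rho\le\frac12$, Hölder's inequality gives $\|\nabla w\|_{B_\rho}\lesssim\rho\|\nabla w\|_{L^6(B_1)}$. Thus

$$
\|\nabla v\|_{B_\rho}\le C(\rho+\theta^{1/2})M,
$$

with $C$ independent of $\gamma$ and $\Omega$. Choose $\rho$, and then $\theta$, so that $C(\rho+\theta^{1/2})\le\frac12\rho^{1/2}$. In the original variables, $\Phi(s)=s^{-1/2}\|\nabla v\|_{B_s(y)}$ satisfies

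$$
\Phi(\rho s)\le\tfrac12\Phi(s)+\tfrac12s^{1/2}\|F\|_B.
$$

Let $s_j=\rho^jr$, and let $J$ be the last index with $s_J\ge\tau/\theta$. Summation gives

$$
\sum_{j\le J}\Phi(s_j)\lesssim\Phi(r)+r^{1/2}\|F\|_B.
$$

By Poincaré's inequality, the means of $v$ over $B_{s_j}(y)$ and $B_{s_{j+1}}(y)$ differ by $\lesssim\Phi(s_j)$. Since $s_J\simeq h_{T_y}$, an inverse estimate shows that $v(x)$ differs from the mean over $B_{s_J}(y)$ by $\lesssim\Phi(s_J)$. Adding these differences proves the claim. ∎

We fix this $\theta$ from now on. For a pin $\pi(v)=d\cdot v(x)$ with $x\in T_y$, define the *capacity*

$$
c(x)=\min\{a(\phi,\phi):\ \phi\in V_h(B),\ \pi(\phi)=1\}.
$$

The minimizer $\psi$ satisfies $a(\psi,\phi)=c(x)\pi(\phi)$ on $V_h(B)$.

**Lemma 3.2.** *Suppose (3.1) holds and $\tau\le\theta r$. For fixed $d$, the values $c(x)$, $x\in T_y$, fill an interval of length $\gtrsim\tau$ contained in $[c_*\tau,c^*\tau]$, where $c_*,c^*\simeq1$. Moreover,*

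$$
\big|a(v,\psi)-c(x)\big(\pi(v)-d\cdot\overline v_B\big)\big|\lesssim c(x)\,r^{-1/2}\|\nabla v\|_B\qquad\forall v\in V_h.\tag{3.2}
$$

*Proof.* For a polynomial $q$ of degree at most $k$ on $T_y$, minimize $a(\phi,\phi)$ over $\phi\in V_h(B)$ with $d\cdot\phi=q$ on $T_y$. The minimum is a quadratic form in the vector $\mathbf q$ of nodal values, and it is comparable to $\tau|\mathbf q|^2$. Extension of $qd$ by zero nodal values gives the upper bound. The lower bound follows from (2.1), (2.2) and the Sobolev inequality.

By duality,

$$
\tau/c(x)=\mathbf b(\hat x)^\top\mathbf G\,\mathbf b(\hat x),
$$

where $\hat x$ is the reference coordinate, $\mathbf b$ is the vector of reference shape functions, and $\mathbf G$ lies in a fixed compact set of positive definite matrices. Hence $c(x)\simeq\tau$. The polynomial on the right is unbounded on $\mathbb R^3$, so it is not constant. By compactness, its oscillation on the reference cell is bounded below. This proves the first assertion.

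Let $v_0$ be the $a$-orthogonal projection of $v$ onto $V_h(B)$. Then

$$
a(v,\psi)=c(x)\pi(v_0),\qquad r^{1/2}|\overline{(v_0)}_B|\lesssim\|\nabla v_0\|_B\lesssim\|\nabla v\|_B.
$$

Lemma 3.1, applied to $v-v_0$ with $F=0$, now gives (3.2). ∎

We turn to many pins. For $H>0$ and $\alpha=1,2,3$, let $X_\alpha$ consist of those points of the lattice $H(\mathbb Z^3+\frac\alpha3\mathbf e_1)$ that are centers of closed axis-parallel cubes of side $H$ contained in $\Omega$. The points of $X=X_1\cup X_2\cup X_3$ are called *sites*. There are $O(H^{-3})$ of them, and the balls $B_y=B_{H/7}(y)$ have disjoint closures. For the rest of this section we assume that

$$
H\text{ is small},\qquad\tau\le H^3,\qquad(3.1)\text{ holds at every site}.\tag{3.3}
$$

A pin set is *separated* if it consists of one pin for each site $y$ in some subset of $X$, of the form

$$
\pi_y(v)=d_y\cdot v(x_y),\qquad x_y\in T_y,\qquad d_y=\mathbf e_\alpha\ \text{ for }y\in X_\alpha.
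$$

Let $c_y$ and $\psi_y$ be the capacity and minimizer in $B_y$. Put

$$
\kappa=\frac{c_*\tau}{2H^3},\qquad\omega_y=\frac{c_y}\kappa,\qquad(v,w)_S=\sum_y\omega_y\pi_y(v)\pi_y(w),\qquad|v|_S^2=(v,v)_S.
$$

Then $2H^3\le\omega_y\le\Lambda H^3$ with $\Lambda=2c^*/c_*$. In particular, $|v|_S\lesssim\|v\|_{L^\infty}$. For admissible $S$, let $R_S$ be the projection onto $Z$ that is orthogonal in $(\cdot,\cdot)_S$.

**Theorem 3.3.** *Assume (3.3). Let $S$ be separated, with $|z|_S^2\ge\frac12\|z\|^2$ for all $z\in Z$. Then, for every $u\in Z^\perp$,*

$$
\|\Pi_Su-(u_h-R_Su_h)\|_1\lesssim\kappa^{1/2}|u_h|_S.
$$

*Proof.* Put $\tilde u=u_h-R_Su_h$ and $e=\Pi_Su-\tilde u$. Then $e$ is $a$-orthogonal to $V_S$. Following the test function method of [7], we use that

$$
v-\sum_y\pi_y(v)\psi_y\in V_S\qquad\forall v\in V_h.
$$

The choice $v=\tilde u$ and the best approximation property give

$$
\|Pe\|_1^2\lesssim a(e,e)\le\sum_yc_y\pi_y(\tilde u)^2=\kappa|\tilde u|_S^2\le\kappa|u_h|_S^2.
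$$

It remains to bound $z=e_Z$. The choice $v=z$ gives $\sum_y\pi_y(z)a(e,\psi_y)=0$. Insert (3.2) and divide by $\kappa$. The point values of $e$ drop out, since $(e,z)_S=-(\tilde u,z)_S=0$. We are left with

$$
\Big|\sum_y\omega_y\pi_y(z)\,d_y\cdot\overline e_{B_y}\Big|\lesssim H^{5/2}\|z\|\sum_y\|\nabla e\|_{B_y}\lesssim H\|z\|\,\|\nabla e\|.
$$

Now $d_y\cdot\overline z_{B_y}=\pi_y(z)+O(\tau\|z\|)$, and $\sum_y\omega_y|\overline{(Pe)}_{B_y}|\lesssim\|Pe\|$. Therefore

$$
\tfrac12\|z\|^2\le|z|_S^2\lesssim\|z\|\big(\|Pe\|_1+H\|z\|\big).
$$

For small $H$ the last term is absorbed, and $\|z\|_1\lesssim\|Pe\|_1$. ∎

Thus pinpointing approximately realizes a third projector, besides the $l^2$ and $L^2$ projectors compared in [11]. Its weights are the capacities of the pins.

### 3.1. Construction of the pins

We want $(\cdot,\cdot)_S$ to be an accurate quadrature rule. The mesh dictates the weights at the vertices, so our main freedom is whether to use a site at all. The next lemma combines rounding by linear dependence, as in [2], with passing the rounding error to a neighbor, as in sigma-delta quantization [8].

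**Lemma 3.4.** *Fix $\alpha$ and $\vartheta\in(0,1)$, and let constants depend also on $\vartheta$. For small $H$ there is a set $X^0\subset X_\alpha$ of bounded cardinality with the following property. For any weights $\omega_y\in[2H^3,\Lambda H^3]$, $y\in X_\alpha$, there is $Y\subset X_\alpha$ such that*

$$
\Big|\int_\Omega\varphi-\sum_{y\in Y}\omega_y\varphi(y)\Big|\lesssim H^{\min(m,3)}\|\varphi\|_m\qquad\forall\varphi\in H^m(\Omega).
$$

*After the weights in $Y\cap X^0$ are multiplied by suitable factors in $[1-\vartheta,1+\vartheta]$, the estimate holds with $H^m$.*

*Proof.* Let $R=KH$, with $K$ large and $R$ small. Until $K$ is fixed, all constants are independent of it. Let $\mathbb P$ be the polynomials of degree less than $m$, and $D=\dim\mathbb P$.

*Blocks.* Choose a maximal $R$-separated set $\{\zeta_j\}_{j\ge0}$ in $\Omega$. Assign each lattice cube that meets $\Omega$ to a point $\zeta_j$ nearest to its center. Let $\Omega_j$ be the part of $\Omega$ covered by the cubes assigned to $\zeta_j$, and let $X^j=X_\alpha\cap\Omega_j$. For large $K$,

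$$
\Omega\cap B_{R/4}(\zeta_j)\subset\Omega_j\subset B_{2R}(\zeta_j).
$$

Since $\Omega$ is Lipschitz, $|\Omega_j|\simeq R^3$, and the cubes centered in $X^j$ cover $\Omega_j$ up to volume $O(R^3/K)$.

Write $|q|_j$ for the supremum of $|q|$ on $B_{4R}(\zeta_j)$. On this ball, a polynomial of bounded degree has gradient $\lesssim|q|_j/R$. Comparing sums with integrals therefore gives

$$
\Big|\int_{\Omega_j}q-H^3\sum_{y\in X^j}q(y)\Big|\lesssim K^{-1}R^3|q|_j\qquad\forall q\in\mathbb P.\tag{3.4}
$$

The same comparison for $q^2$, together with (2.3), shows for large $K$ that

$$
H^3\sum_{y\in X'}q(y)^2\gtrsim R^3|q|_j^2\qquad\text{if }q\in\mathbb P,\ X'\subset X^j,\ \#X'\gtrsim K^3.\tag{3.5}
$$

Join $i$ and $j$ when $|\zeta_i-\zeta_j|\le2R$. This graph has bounded degree. It is connected because the balls $B_R(\zeta_j)$ cover $\Omega$. Choose a spanning tree with root $0$.

*Rounding.* Working from the leaves to the root, we construct sets $Y_j\subset X^j$ and nonnegative measures $\nu_j$ on $X^j$ of mass at most $D\Lambda H^3$. Once the children of $j$ have been treated, put

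$$
\beta_j=1_{\Omega_j}\,dx+\sum_{i\text{ child of }j}\nu_i.
$$

The added measures are supported in $B_{4R}(\zeta_j)$ and have total mass $O(K^{-3}R^3)$. Hence (3.4) remains true with $\beta_j(q)$ in place of $\int_{\Omega_j}q$. By (3.5) and the Riesz representation theorem in $\mathbb P$, there is $q_j\in\mathbb P$ with $|q_j|_j\lesssim K^{-1}$ and

$$
\beta_j(q)=H^3\sum_{y\in X^j}(1+q_j(y))\,q(y)\qquad\forall q\in\mathbb P.
$$

Take $K$ so large that $|q_j|_j\le1$. Since $\omega_y\ge2H^3$, the polytope

$$
\Big\{t\in[0,1]^{X^j}:\ \sum_yt_y\omega_yq(y)=\beta_j(q)\ \ \forall q\in\mathbb P\Big\}
$$

is nonempty. It is cut from a cube by $D$ linear equations, so any vertex $t$ has at most $D$ entries strictly between zero and one. Choose a vertex and define

$$
Y_j=\{y:t_y=1\},\qquad\nu_j=\sum_{0<t_y<1}t_y\omega_y\delta_y.
$$

The mass bound holds for $\nu_j$, so the induction continues.

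*The root.* The total weight of $Y_0$ is at least $|\Omega_0|-D\Lambda H^3\gtrsim R^3$. Thus (3.5) applies to $Y_0$. There is consequently $\tilde q\in\mathbb P$ with $|\tilde q|_0\lesssim K^{-3}$ such that

$$
\tilde\varrho=\nu_0-\sum_{y\in Y_0}\tilde q(y)\omega_y\delta_y
$$

annihilates $\mathbb P$. Now fix $K$ large enough for the preceding steps and for $|\tilde q|_0\le\vartheta$. This choice, and hence $X^0$, does not depend on the weights.

*The error.* Let $Y=\bigcup_jY_j$ and $\varrho_j=\beta_j-\nu_j-\sum_{y\in Y_j}\omega_y\delta_y$. The transferred measures cancel in the sum, so

$$
1_\Omega\,dx-\sum_{y\in Y}\omega_y\delta_y=\sum_j\varrho_j+\nu_0.
$$

Each $\varrho_j$ annihilates $\mathbb P$, has total variation $O(R^3)$, and is supported in $B_{4R}(\zeta_j)$. Extend $\varphi$ boundedly to $H^m(\mathbb R^3)$. The Bramble–Hilbert lemma and the bounded overlap of these $O(R^{-3})$ balls give

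$$
\sum_j|\varrho_j(\varphi)|\lesssim R^{m+3/2}\sum_j|\varphi|_{m,B_{4R}(\zeta_j)}\lesssim H^m\|\varphi\|_m.
$$

Since $|\nu_0(\varphi)|\lesssim H^3\|\varphi\|_2$, the first estimate follows. Multiplying the weights in $Y_0$ by $1+\tilde q(y)$ replaces $\nu_0$ by $\tilde\varrho$, which is estimated like the $\varrho_j$. ∎

**Theorem 3.5.** *Assume (3.3). There is an admissible separated set $S$ of $O(H^{-3})$ pins such that, for all $u\in Z^\perp\cap [H^m(\Omega)]^3$,*

$$
\|u-\Pi_Su\|_1\lesssim\|u-u_h\|_1+|u-u_h|_S+\big(H^m+(\tau/H^3)^{1/2}\big)\|u\|_m.\tag{3.6}
$$

*If $m\le3$, all pins are at mesh vertices. Otherwise all but a bounded number are.*

*Proof.* If $m\le3$, take for $x_y$ any vertex of $T_y$, and apply Lemma 3.4 to the weights $c_y/\kappa$ for each $\alpha$.

If $m\ge4$, do the same outside the three sets $X^0$. At their sites, choose $x_y$ so that $c_y$ is the midpoint of the interval in Lemma 3.2. For a fixed $\vartheta\simeq1$, every relative change of $c_y$ by at most $\vartheta$ can then be realized by moving $x_y$ within $T_y$. We use this to realize the corrected weights of Lemma 3.4.

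In both cases we pin the selected sites. Apply the quadrature estimate to $\varphi=v_\alpha z_\alpha$ and sum over $\alpha$. Since $|x_y-y|\le\tau$ and $H^2(\Omega)\subset C^{1/2}(\overline\Omega)$,

$$
|(v,z)_S-(v,z)|\lesssim(H^m+\tau^{1/2})\|v\|_m\|z\|\qquad\forall v\in [H^m(\Omega)]^3,\ z\in Z.
$$

Taking $v=z$ verifies the hypothesis of Theorem 3.3. Taking $v=u$ and $z=R_Su$ gives $\|R_Su\|\lesssim(H^m+\tau^{1/2})\|u\|_m$. Finally,

$$
\|R_S(u-u_h)\|\lesssim|u-u_h|_S,\qquad|u_h|_S\lesssim\|u\|_2+|u-u_h|_S.
$$

Since $\kappa\simeq\tau/H^3\le1$, Theorem 3.3 and the triangle inequality yield (3.6). ∎

We remark that the construction uses only the geometry and local problems in the disjoint balls $B_y$. The load plays no part in it.

## 4. Pinpointing on quasi-uniform meshes

The last two terms of (3.6) compete: one decreases with the number of pins and the other increases. We show that no arrangement avoids both, even one with clusters of pins or nearly dependent constraints.

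Fix a cube $Q_0$ whose closure avoids the origin and whose concentric triple $3Q_0$ lies in $\Omega$.

**Lemma 4.1.** *Let the mesh be quasi-uniform with $h$ small, and let $S$ be any admissible pin set. Partition $Q_0$ into half-open cubes of side $H\ge h^{1/7}$.*

*(a) If at least half of the cubes contain a pin, then $E_m(S)\gtrsim(h/H^3)^{1/2}$.*

*(b) Otherwise, $E_m(S)\gtrsim H^m$.*

*Proof.* (a) Let $J=\int_\Omega xx^\top dx$, let $G_1,\dots,G_6$ be a basis of the symmetric matrices, and put $u_j=G_jJ^{-1}x$. These fields have mean zero. For skew-symmetric $W$ we have $(u_j,Wx)=\operatorname{tr}(W^\top G_j)=0$. Thus $u_j\in V_h\cap Z^\perp$.

At each $x\ne0$ the vectors $u_j(x)$ span $\mathbb R^3$. Hence the errors $e_j=u_j-\Pi_Su_j\in V_h$ satisfy

$$
\sum_j|e_j(x)|^2\ge\sum_j(d\cdot u_j(x))^2\gtrsim1
$$

at every pin in $Q_0$. If the pin lies in the small cube $Q$, then (2.2) and the Sobolev–Poincaré inequality on $3Q$ give

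$$
|e_j(x)|^2\lesssim h^{-1}\|\nabla e_j\|_{3Q}^2+H^{-3}\|e_j\|_{3Q}^2\lesssim h^{-1}\|e_j\|_{1,3Q}^2.
$$

Choose one pin in each occupied cube and sum. This gives $H^{-3}\lesssim h^{-1}E_m(S)^2$.

(b) We hide a displacement between the pins, as in Bakhvalov's lower bound for quadrature [1]. Fix one pin $\pi\in S$ and define $z\in Z$ by $(z,z')=\pi(z')$ for all $z'\in Z$. Then $\|z\|\simeq1$, uniformly in the pin.

In each empty cube $Q$, place a rescaled copy of a fixed nonnegative smooth bump that equals one on $\frac14Q$ and is supported in $\frac12Q$. Let $b$ be the sum of these bumps, and put $w=bz$ and $u=Pw$. Scaling and (2.3) give

$$
\|w\|_j+\|u\|_j\lesssim H^{-j}\quad(j\le m),\qquad\pi(w_Z)=\int_\Omega b|z|^2\gtrsim1.
$$

Since $h<H/4$, the function $w$ vanishes on every cell containing a pin. Thus $I_hw\in V_S$. By the best approximation property and (2.1), the function $e=I_hu-\Pi_Su$ satisfies

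$$
\|Pe\|_1\lesssim\|w-I_hw\|_1\lesssim hH^{-2}.
$$

On the other hand $I_hu=I_hw-w_Z$, so $\pi(e)=-\pi(w_Z)$. Using (2.2),

$$
1\lesssim|\pi(e)|\lesssim\|e_Z\|+h^{-1/2}\|Pe\|_1\lesssim\|u-\Pi_Su\|+h^{1/2}H^{-2}.
$$

The last term is at most $h^{3/14}$. For small $h$ we obtain $\|u-\Pi_Su\|\gtrsim1\gtrsim H^m\|u\|_m$. ∎

**Theorem 4.2.** *There are $h_0,N_0>0$ such that, for every quasi-uniform mesh with $h\le h_0$ and every $N_0\le N\le\infty$,*

$$
\inf\{E_m(S):\ S\text{ admissible},\ \#S\le N\}\ \simeq\ N^{-m/3}+h^{m/(2m+3)}.
$$

*The upper bound is attained with pins in coordinate directions. They all lie at vertices if $m\le3$, and all but a bounded number do otherwise. If all pins of an admissible set $S$ lie on $\partial\Omega$, then $E_m(S)\gtrsim1$.*

*Proof.* Put $H_*=h^{1/(2m+3)}$. Then $H_*\ge h^{1/7}$ and $(h/H_*^3)^{1/2}=H_*^m$.

For the lower bound, Lemma 4.1 with $H_*\le H\le2H_*$ gives $E_m(S)\gtrsim H_*^m$ for every $S$. This suffices unless $N^{-1/3}$ exceeds a large multiple of $H_*$. In that case choose a partition into more than $2N$ cubes, with $H\simeq N^{-1/3}$ and $H\ge H_*$. Part (b) gives $E_m(S)\gtrsim N^{-m/3}$. For boundary pins, apply (b) to the partition consisting of $Q_0$ alone.

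For the upper bound, use Theorem 3.5 with $\tau=h$ and $H=\max(CN^{-1/3},H_*)$. Here $C$ is chosen so that there are at most $N$ sites. By (2.2) and (2.4),

$$
|u-u_h|_S\lesssim\|u-I_hu\|_{L^\infty}+h^{-1/2}\|I_hu-u_h\|_1\lesssim h^{1/2}\|u\|_2.
$$

Every term on the right of (3.6) is therefore $\lesssim H^m\|u\|_m$. ∎

For $H^2$ solutions the optimal rate is $h^{2/7}$, and the number of pins needed to reach it has order $h^{-3/7}$. For $H^3$ solutions the corresponding orders are $h^{1/3}$ and $h^{-1/3}$. The exponent stays below $\frac12$ for every $m$, and raising the polynomial degree does not improve it.

The lower bound also applies to individual loads in the following sense. Given a sequence of such meshes and pin sets, and any rate that is $o(h^{m/(2m+3)})$, the uniform boundedness principle provides one fixed $H^m$ solution for which that rate fails.

## 5. Locally refined meshes

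The barrier of §4 arises because each pin has capacity of order $h$. The capacity can be reduced by refining around the sites, at a cost that is only logarithmic for each site. Given a small $h$, set

$$
H=h^{k/(k+1)},\qquad\tau=h^{2k}H^3,\qquad\eta(x)=\min\{h,\ \tau+\theta\operatorname{dist}(x,X)\}.
$$

We consider shape-regular meshes with

$$
\gamma\eta(x)\le h_T\le\eta(x)\qquad\text{for all cells }T\text{ and all }x\in T.\tag{5.1}
$$

In this section $h$ is an upper bound for the cell diameters.

Such meshes are obtained from a fixed, suitably labeled parent mesh by bisecting, with conforming closure, until the upper bound holds. Indeed, a cell $T'$ created by refining a marked cell $T$ satisfies $h_T+\operatorname{dist}(T,T')\lesssim h_{T'}$ [15, §5]. Since $\eta$ is Lipschitz, the lower bound follows with $\gamma$ independent of $h$.

**Theorem 5.1.** *Let the mesh satisfy (5.1), with $h$ small. It has $O(h^{-3})$ cells, of which only $O(h^{-3k/(k+1)}\log(1/h))$ meet the refined region $\{\eta<h\}$. There is an admissible set $S$ of $O(h^{-3k/(k+1)})$ pins such that*

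$$
\|u-\Pi_Su\|_1\lesssim h^k\|u\|_{k+1}\qquad\forall u\in Z^\perp\cap[H^{k+1}(\Omega)]^3.
$$

*If $k\le2$, all pins are at vertices. Otherwise all but a bounded number are.*

*Proof.* Each cell satisfies $\int_T\eta^{-3}\simeq1$. A cell meeting $\{\eta<h\}$ lies within $O(h)$ of a site, so the number of these cells is

$$
\lesssim H^{-3}\Big(1+\int_0^{Ch}\frac{s^2\,ds}{(\tau+\theta s)^3}\Big)\lesssim H^{-3}\log(1/h).
$$

The other cells have diameter comparable to $h$.

Condition (3.3) holds, and we take $S$ from Theorem 3.5 with $m=k+1$. Since $H^{k+1}=(\tau/H^3)^{1/2}=h^k$, only $|u-u_h|_S$ remains to be estimated.

On $B_y$, let $q$ be an averaged Taylor polynomial of $u$ of degree $k$. Apply Lemma 3.1 to $u_h-q\in V_h$, with $F=-\nabla\cdot\sigma(u-q)$. The Bramble–Hilbert estimates for $u-q$ then give

$$
|(u-u_h)(x_y)|\lesssim H^{-3/2}\big(\|u-u_h\|_{1,B_y}+H^{k+1}|u|_{k+1,B_y}\big).
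$$

Square this, multiply by $\omega_y\lesssim H^3$, and sum over the disjoint balls. With (2.4) we obtain $|u-u_h|_S\lesssim h^k\|u\|_{k+1}$. ∎

For linear and quadratic elements, the resulting matrix is a positive definite principal submatrix of the stiffness matrix. For compatible loads it attains the order (2.4) without a multiplier, a dense term or a projection of the solution.

## 6. Incompatible loads

So far the pins have replaced the projection of the solution. The methods of [11] also project the load. We show that nodal pins cannot perform both tasks, however the mesh is graded.

**Theorem 6.1.** *There is $\varepsilon_0>0$ with the following property. On any shape-regular mesh, let $S$ be an admissible set of nodal pins with $E_m(S)\le\varepsilon_0$. Then, for all $p\in Z$,*

$$
\|\epsilon(\xi_p)\|\gtrsim\frac{\|p\|}{E_m(S)},\qquad\|\xi_p\|\gtrsim\frac{\|p\|}{E_m(S)^2}.
$$

*Proof.* Consider the scalar polynomials that are $L^2(\Omega)$ orthogonal to all polynomials of degree at most two. They have no common zero in $\overline\Omega$, since evaluation at such a point would be $L^2$ bounded on all polynomials. By compactness, finitely many of them, $q_1,\dots,q_n$, have no common zero there. The smooth functions $\chi_j=q_j/\sum_iq_i^2$ satisfy $\sum_j\chi_jq_j=1$.

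Let $p\ne0$. For $z\in Z$ the product $p\cdot z$ has degree at most two, so $q_jp\in Z^\perp$. Define

$$
v=\sum_jI_h\big(\chi_j\Pi_S(q_jp)\big).
$$

Because the pins are nodal, $v\in V_S$. Moreover,

$$
p-v=\sum_jI_h(\chi_je_j),\qquad e_j=q_jp-\Pi_S(q_jp).
$$

Each $e_j$ is a continuous piecewise polynomial of bounded degree. Interpolation and inverse estimates on each cell therefore give $\|I_h(\chi_je_j)\|_1\lesssim\|e_j\|_1$. It follows that $\|p-v\|_1\lesssim E_m(S)\|p\|$.

For small $\varepsilon_0$ we thus have

$$
(p,v)\ge\tfrac12\|p\|^2,\qquad a(v,v)=a(v-p,v-p)\lesssim E_m(S)^2\|p\|^2.
$$

Both assertions follow from (2.5). ∎

For the load $v\mapsto(p,v)$ the multiplier formulation gives $u=0$, so $\xi_p$ is pure error. The more accurate the pins are for compatible loads, the more they amplify an imbalance, in the strain as well as in the displacement.

## 7. Conclusions

We have determined the best accuracy of load-independent pinpointing for compatible loads in three dimensions. Separated pins select the rigid motion by a least squares fit weighted with their discrete capacities. On quasi-uniform meshes, the conflict between the accuracy of this fit and the stiffness added by the pins leads to the exact worst-case order $h^{m/(2m+3)}$. Local refinement removes the barrier, but with nodal pins an incompatible load must still be balanced beforehand.

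The results are asymptotic and the constructions have not been tested numerically. The constants are not claimed to be uniform in $\lambda$. We have not decided whether the bounded number of non-nodal pins used for $m\ge4$ can always be avoided.
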